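# Multiply Balanced Partitioning within Polylogarithmic Factors of a Hereditary Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Multiply Balanced $k$-Partitioning, an edge-capacitated graph on $n$ vertices must be divided into $k$ parts that are balanced under $d$ vertex-weight functions at once. Known approximation algorithms overload the parts by a factor that grows with $d$. We show that the dependence on $d$ can be removed, and the error made additive, if the algorithm is compared with a hereditary optimum.

Suppose that every induced subgraph can be split into two sides with cut capacity at most $C$, so that each weight differs by at most $D$ between the sides. We give a randomized polynomial-time algorithm that splits the graph with expected cut capacity $O(\log^2 n)\,C$ and expected maximum difference $O(\min\{\log n,\sqrt{\log n\log 2d}\})\,D$. The weights may have any sign and $d$ is part of the input. For graphs without edges, this recovers the guarantee of Bansal's algorithm for hereditary discrepancy.

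For $k$ parts, we assume that any $\lfloor k/2\rfloor$ disjoint vertex sets can be split in this way with total cut capacity at most $C$. We then obtain expected cut capacity $O(\log^2 n\log k)\,C$ and expected additive error $O(\log n)\,D$. If only the whole graph is assumed to have a good split, polylogarithmic factors are NP-hard to achieve, even on a path.

## 1 Introduction

A task in a parallel computation uses several resources, and it communicates with other tasks. A good assignment of tasks to processors shares every resource evenly and keeps communication low. Amir, Ficler, Krauthgamer, Roditty and Sar Shalom [2] studied the approximability of this problem under the name MULTIPLY BALANCED $k$-PARTITIONING. Heuristics for it are widely used [12,3,16].

The existing guarantees deteriorate with the number $d$ of resources. For polynomially bounded weights, the algorithm of [2] lets a part carry $2d+\epsilon$ times its share. Its cut is within $O(d\sqrt{\log n\log k})$ of the largest of the $d$ single-weight optima. Makarychev and Makarychev [17] obtain overload $5d(1+\epsilon)$, with a cut within $O(\sqrt{\log n\log k})$ of the best partition that balances all the weights together. For two parts, such overload bounds are vacuous. Nor can the overload be made constant in general, since this is NP-hard already for graphs without edges [6,19].

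We ask when a nearly exact balance of many weights can be found efficiently at a nearly optimal cut. Discrepancy theory suggests an answer. A well-balanced coloring of a set system is NP-hard to find even when it exists [5]. Yet Bansal [4] showed how to find one if *every subset* of the elements has one. We prove that this principle continues to hold when the coloring must also have a small cut.

Let $G=(V,E,c)$ have $n\ge2$ vertices and capacities $c\ge0$. Every vertex has a weight vector $w(v)=(w_1(v),\dots,w_d(v))$, whose entries may have any sign. All input numbers are rational. For $z\in\mathbb R^V$ and $S\subseteq V$, put
$$w(z)=\sum_v z_v\,w(v),\qquad w(S)=\sum_{v\in S}w(v),\qquad z(S)=\sum_{v\in S}z_v .$$
A vector defined on a subset of $V$ is extended by zeros. The symbol $\|\cdot\|$ denotes the maximum norm.

**Definition 1.** *The* cut *of a partition $P_1,\dots,P_k$ of $V$ is the capacity of the edges that join different parts. Its* imbalance *is $\max_i\|w(P_i)-w(V)/k\|$.*

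If the weights are nonnegative and scaled so that $w_j(V)=k$, then imbalance $\epsilon$ implies overload at most $1+\epsilon$.

**Definition 2.** *A* bisection *of $U\subseteq V$ is a map $\chi:U\to\{-1,1\}$. Its* imbalance *is $\|w(\chi)\|$. Its* cut *is the capacity of the edges of $G[U]$ whose ends have different signs.*

To balance the sizes of the two sides as well, include the constant function among the weights.

## 2 Hereditary Approximations and Our Results

**Definition 3.** *An instance is* $(C,D)$-splittable *if every $U\subseteq V$ has a bisection with cut at most $C$ and imbalance at most $D$.*

Edges that leave $U$ are not counted. Taking $U$ to be a single vertex shows that $\|w(v)\|\le D$ for all $v$.

For a graph without edges, the least such $D$ is the hereditary discrepancy of the weights [15]. For a path with unit capacities and weights in $[-1,1]$, the Hobby–Rice theorem [11] shows that every instance is $(d,d)$-splittable. That proof is topological and supplies no efficient algorithm.

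**Definition 4.** *An instance is* $(C,D,k)$-splittable *if any $\lfloor k/2\rfloor$ disjoint, possibly empty, subsets of $V$ have bisections of imbalance at most $D$ each, whose cuts sum to at most $C$.*

In other words, if the processors are paired up and the pairs receive any disjoint sets of tasks, then every pair can share its tasks evenly, at total cost $C$. For $k=2$ this is Definition 3.

### 2.1 Our Results

Throughout, $C,D>0$ are given to the algorithm, and all hidden constants are absolute. Put
$$\beta_k=\min\Bigl\{\log n,\ \sqrt{\log n\,\log(kd)}\Bigr\}.$$

**Theorem 1.** *There is a randomized polynomial-time algorithm that, for $2\le k\le n$ and any $(C,D,k)$-splittable instance, returns a partition into $k$ parts with the following guarantees.*

| number of parts | expected cut | expected imbalance |
|---|---|---|
| $k=2$ | $O(\log^2 n)\cdot C$ | $O(\beta_2)\cdot D$ |
| any $k$ | $O(\log^2 n\,\log k)\cdot C$ | $O(\beta_k)\cdot D$ |

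Both factors are polylogarithmic in $n$, whatever the value of $d$. By Markov's inequality, both bounds hold together, up to a factor of 3, with probability at least $1/3$. They can be checked, so repetition gives them with high probability. If $C$ is unknown, one can try powers of two.

For $k=2$, Theorem 1 turns any existence proof that applies to all induced subgraphs into an algorithm, with polylogarithmic loss. Its hypothesis is stronger than those of [2,17], so it does not subsume their results. Theorem 3 below shows that a hypothesis on the whole graph alone cannot suffice.

For $k>2$, one could instead assume that every induced subgraph has a $k$-partition with cut at most $C$ and imbalance at most $D$. When $k$ is even, joining half of the parts shows that such an instance is $(kC/2,\,kD,\,k)$-splittable. Thus Theorem 1 applies with an extra factor of $k$ in both criteria. We do not know whether this factor can be avoided.

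The method also rounds an arbitrary fractional solution. For $p\in\mathbb R^V$, let $\operatorname{var}(p)=\sum_{uv\in E}c_{uv}|p_u-p_v|$. If $p\in\{0,1\}^V$, this is the cut.

**Theorem 2.** *Given a $(C,D)$-splittable instance and a rational $p\in[0,1]^V$, one can sample in polynomial time a vector $X\in\{0,1\}^V$ with $\mathbb E X=p$ such that*
$$\mathbb E\operatorname{var}(X)\le\operatorname{var}(p)+O(\log^2n)\,C,\qquad \mathbb E\|w(X-p)\|\le O(\beta_2)\,D .$$

Since the marginals are preserved, the theorem can be applied to linear relaxations with prescribed vertices or with costs for assigning a vertex to a side.

**Theorem 3.** *For every fixed $\epsilon>0$, the following two cases are NP-hard to distinguish, even if $G$ is a path with unit capacities and the weights lie in $\{0,\dots,4\}$.*

1. *$V$ has a bisection with imbalance $0$ and cut at most $n^{\epsilon}$.*
2. *Every bisection of $V$ has cut or imbalance at least $n^{1/2-\epsilon}$.*

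The main task is the case $k=2$. The algorithm keeps a fractional solution $p$, which performs a martingale, and a partition of $V$ into *clusters*, which is only ever refined. It runs for $O(\log n)$ rounds of three stages.

1. *Banding Stage.* Group the vertices into bands according to how close $p_v$ is to 0 or to 1, and split the clusters along the bands. An edge separated near 0 or near 1 is unlikely to be cut in the end, so it is charged only a small price.
2. *Cutting Stage.* Split the clusters along sparse cuts. Either the sum of the squared cluster sizes halves, or every cheap bisection is biased on a large share of the clusters.
3. *Moving Stage.* In each band, solve a linear program whose objective gives a random sign to each cluster, and move $p$ along its solution. The contraction principle for Rademacher sums turns the hereditary assumption into a lower bound on the length of this move.

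### 2.2 Earlier Work on Graphs without Edges

For graphs without edges and $k=2$, Bansal's algorithm [4] achieves the factor $O(\sqrt{\log n\log 2d})$. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [7] achieve $O(\log n)$ in any norm. Our imbalance factor matches both bounds for the maximum norm, so controlling the cut costs only a constant factor in the imbalance.

Theorem 1 does not follow from [7] by including $\operatorname{var}$ in the norm. A bisection of $U$ would then pay for all the edges that leave $U$. On a path, that is $\Omega(n)$ when $U$ consists of every other vertex.

Several of our tools come from this literature. Random walks in the cube are used in [4], and Eldan and Singh [10] find partial colorings by maximizing a random linear function. Section 4 uses the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [15], and recursive splitting as in Doerr and Srivastav [9]. The contraction principle is from Ledoux and Talagrand [13].

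### 2.3 Earlier Work on Graphs with Edges

For $k=2$ and polynomially bounded integer weights, Räcke's decomposition [18] and dynamic programming give an $O(\log n)$-approximation with no loss in balance. The running time is $n^{O(d)}$. Djidjev and Gilbert [8] and Steurer [21] balance several weights in graph classes that have a separator theorem. Their bounds are worst-case bounds for the class.

On a path, the problem is necklace splitting, and Alon and Graur [1] find a split with $O(d\log n)$ cuts. This is better than Theorem 1 on worst-case necklaces, but the bound does not improve when a necklace is splittable with far fewer than $d$ cuts. We know of no earlier polylogarithmic guarantee on both cut and additive imbalance that allows arbitrary graphs and arbitrary $d$.

Apart from linear programming, our only subroutine is the algorithm of Leighton and Rao [14]. Given an edge-capacitated graph on a vertex set $A$ with $2\le|A|\le n$, it finds in polynomial time a set $\emptyset\ne S\subsetneq A$ whose *sparsity*
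$$\frac{c(S,A\setminus S)}{|S|\,|A\setminus S|}$$
is at most $\alpha$ times the minimum, where $\alpha=O(\log n)$.

## 3 The Algorithm for $k=2$

This section proves the following statement, from which Theorems 1 and 2 are derived in Section 4.

**Proposition 1.** *Given a $(C,D)$-splittable instance, one can sample in polynomial time a bisection $\chi$ of $V$ with $\mathbb E\chi=0$, expected cut $O(\log^2n)\,C$, and expected imbalance $O(\beta_2)\,D$.*

For a partition $\mathcal P$ of a set of vertices into clusters, let $\mathcal P(v)$ be the cluster of $v$. Put
$$N(\mathcal P)=\sum_{P\in\mathcal P}|P|^2=\sum_v|\mathcal P(v)|,\qquad
\operatorname{var}_{\mathcal P}(z)=\sum_{P\in\mathcal P}\ \sum_{uv\in E(G[P])}c_{uv}|z_u-z_v| .$$

### 3.1 Finding a Direction via Linear Programming

Fix a nonempty set $B\subseteq V$ and a partition $\mathcal P$ of $B$, and write $N=N(\mathcal P)$. We begin with the standard repeated removal of sparse cuts.

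**Lemma 1.** *One can compute in polynomial time a refinement $\mathcal Q$ of $\mathcal P$ such that:*

*(a) the edges separated by $\mathcal Q$ but not by $\mathcal P$ have capacity at most $16\alpha C$;*

*(b) for every $Q\in\mathcal Q$ and $S\subseteq Q$, we have $|S|\,|Q\setminus S|\le\frac{N}{32C}\,c(S,Q\setminus S)$.*

*Proof.* Let $\phi=32C/N$. Run the Leighton–Rao algorithm on every cluster with at least two vertices. Whenever it returns a cut of sparsity at most $\alpha\phi$, split the cluster and continue with both sides. At termination, all cuts of all clusters have sparsity greater than $\phi$, which gives (b).

Each split costs at most $\alpha\phi$ times the number of vertex pairs that it separates. At most $N/2$ pairs are separated in total. Hence the cost is at most $\alpha\phi N/2=16\alpha C$. □

Now choose independent uniform signs $\sigma_Q\in\{-1,1\}$ for $Q\in\mathcal Q$, and solve the linear program
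$$
\begin{aligned}
\text{maximize}\quad&\sum_{Q\in\mathcal Q}\sigma_Q\,|Q|\,z(Q)\\
\text{subject to}\quad& z\in[-1,1]^B,\qquad \|w(z)\|\le D,\qquad \operatorname{var}_{\mathcal Q}(z)\le 2C .
\end{aligned}
\tag{LP}
$$
Its feasible region contains $0$ and does not depend on $\sigma$. To bound its value we need a special case of the contraction principle [13, Theorem 4.12]. We include the short proof.

**Lemma 2.** *For a finite nonempty $A\subseteq\mathbb R^m$ and independent uniform signs $\sigma_1,\dots,\sigma_m$,*
$$\mathbb E\max_{a\in A}\sum_j\sigma_j|a_j|\ \le\ \mathbb E\max_{a\in A}\sum_j\sigma_ja_j .$$

*Proof.* We remove the absolute values one coordinate at a time. Fix all the signs except $\sigma_j$, and let $g(a)$ be the sum of the terms other than the $j$th. Twice the expectation over $\sigma_j$ equals
$$\max_{a,b\in A}\bigl(g(a)+g(b)+|a_j|-|b_j|\bigr)\le\max_{a,b\in A}\bigl(g(a)+g(b)+|a_j-b_j|\bigr).$$
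By the symmetry between $a$ and $b$, the right side equals $\max_{a,b}(g(a)+a_j+g(b)-b_j)$. This is twice the expectation with $|a_j|$ replaced by $a_j$. □

The hereditary assumption lets us prescribe the support of a good bisection, but not its signs. Lemma 2 shows that control of the support is enough.

**Lemma 3.** *Suppose that the instance is $(C,D)$-splittable and that $N(\mathcal Q)\ge N/2$. If $z$ is an optimal solution of (LP), then*
$$\mathbb E_\sigma\sum_{v\in B}|\mathcal Q(v)|\,z_v^2\ \ge\ N/32 .$$

*Proof.* Write $N'=N(\mathcal Q)$. For every subfamily $\mathcal T\subseteq\mathcal Q$, fix a bisection $\chi^{\mathcal T}$ of the union of $\mathcal T$ with cut at most $C$ and imbalance at most $D$. Extended by zeros, $\chi^{\mathcal T}$ is feasible for (LP), because an edge inside a cluster has both ends or neither end in that union.

Put $a^{\mathcal T}_Q=|Q|\,\chi^{\mathcal T}(Q)$. This is zero for $Q\notin\mathcal T$. For $Q\in\mathcal T$, let $S$ be the set of vertices of $Q$ with sign $+1$. Then
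$$|a^{\mathcal T}_Q|\ \ge\ \chi^{\mathcal T}(Q)^2\ =\ |Q|^2-4\,|S|\,|Q\setminus S| .$$
The capacities $c(S,Q\setminus S)$ sum to at most $C$ over $Q\in\mathcal T$. Lemma 1(b) therefore gives
$$\sum_{Q\in\mathcal T}|a_Q^{\mathcal T}|\ \ge\ \sum_{Q\in\mathcal T}|Q|^2-N/8 .$$

Let $L$ be the optimal value of (LP). Apply Lemma 2, and then choose $\mathcal T=\{Q:\sigma_Q=1\}$:
$$\mathbb E L\ \ge\ \mathbb E\max_{\mathcal T}\sum_Q\sigma_Qa^{\mathcal T}_Q\ \ge\ \mathbb E\max_{\mathcal T}\sum_Q\sigma_Q|a^{\mathcal T}_Q|\ \ge\ \frac{N'}2-\frac N8\ \ge\ \frac{N'}4 .$$

On the other hand, $0\le L\le\sum_v|\mathcal Q(v)|\,|z_v|$. By the Cauchy–Schwarz inequality, $L^2\le N'\sum_v|\mathcal Q(v)|\,z_v^2$. Thus the expectation in the lemma is at least $(\mathbb EL)^2/N'\ge N'/16\ge N/32$. □

### 3.2 Combining the Directions via a Random Walk

Let
$$h(x)=\log_2\frac{x}{1-x},\qquad \tau_i=\frac{2^{-|i|}}{16}\quad(i\in\mathbb Z),\qquad T=\lceil2^{21}\ln n\rceil .$$
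Start with $p_v=1/2$ for all $v$, and with $\mathcal P=\{V\}$. Repeat the following round $T$ times, with fresh randomness for every choice.

1. *Banding Stage.* Choose $\theta$ uniformly in $[0,1)$. Define the bands $B_i=\{v:\lfloor h(p_v)+\theta\rfloor=i\}$ for $i\in\mathbb Z$. Replace every cluster by its nonempty intersections with the bands.
2. *Cutting Stage.* For every nonempty band, refine the clusters of that band by Lemma 1.
3. *Moving Stage.* For every nonempty band $B_i$, draw the signs $\sigma$ and compute an optimal solution $z^i$ of (LP). Then draw a uniform sign $\xi_i$ and add $\xi_i\tau_iz^i$ to $p$.

Let $p^*$ be the final vector. Choose $\lambda$ uniformly in $(0,1)$, set $X_v=1$ if $p^*_v\ge\lambda$ and $X_v=0$ otherwise, and output $\chi=2X-1$.

Write $q_v=p_v(1-p_v)$. We have $q_v=1/(2+2^{h(p_v)}+2^{-h(p_v)})$, and $|h(p_v)-i|\le1$ for $v\in B_i$. Hence, before the move,
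$$\tfrac18\,2^{-|i|}\ \le\ q_v\ \le\ 2\cdot2^{-|i|}\qquad\text{for }v\in B_i .\tag{1}$$
A move thus changes $p_v$ by at most $q_v/2$, and $p$ stays in $(0,1)^V$. The signs $\xi_i$ make $p$ a martingale, and $\mathbb E[X\mid p^*]=p^*$. So, at every point of the execution,
$$\mathbb E[X\mid\text{the history so far}]=p .\tag{2}$$
In particular, $\mathbb E\chi=0$.

The running time is polynomial. The coefficients of (LP) do not involve $p$, so bit lengths remain polynomial. A real-valued $\theta$ is not needed either: there are at most $n+1$ different bandings, and one may take the one whose price, as defined in the proof of Lemma 6, is least.

We first show that $p^*$ is nearly integral.

**Lemma 4.** *If the instance is $(C,D)$-splittable, then $\mathbb E\sum_v\sqrt{p^*_v(1-p^*_v)}\le1/2$.*

*Proof.* Let $f(x)=\sqrt{x(1-x)}$, and consider the potential
$$\Phi=\sum_v|\mathcal P(v)|\,f(p_v).$$
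Initially $\Phi=n^2/2$. The Banding Stage cannot increase $\Phi$.

Condition on the state after that stage, and fix a nonempty band $B_i$. Put $s=2^{-|i|/2}$. Let $N$ and $N'$ be the sums of the squared cluster sizes in this band before and after the Cutting Stage. By (1), we have $s/3\le f(p_v)\le3s/2$ on $B_i$. The band therefore contributes at most $3sN/2$ to $\Phi$, and the Cutting Stage lowers its contribution by at least $s(N-N')/3$.

Next consider the Moving Stage. For $v\in B_i$ and $|x-p_v|\le\tau_i$, we have $x(1-x)\le q_v+\tau_i\le4s^2$. Hence
$$f''(x)=-\frac1{4\,(x(1-x))^{3/2}}\le-\frac1{32s^3}.$$
Since $\tau_i=s^2/16$, Taylor's theorem gives
$$\mathbb E_{\xi_i}\,f(p_v+\xi_i\tau_iz^i_v)\ \le\ f(p_v)-2^{-14}s\,(z^i_v)^2 .$$
So the Moving Stage never increases the expected contribution of the band.

If $N'<N/2$, the Cutting Stage lowers the contribution by at least $sN/6$. Otherwise, by Lemma 3, the Moving Stage lowers it by at least $2^{-19}sN$ in expectation. In both cases the expected decrease is at least a $2^{-20}$ fraction of the contribution.

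Summing over the bands and iterating, the final potential has expectation at most $(1-2^{-20})^T\,n^2/2\le1/2$. Every cluster has size at least 1, so the lemma follows. □

**Lemma 5.** *If the instance is $(C,D)$-splittable, then $\mathbb E\|w(\chi)\|=O(\beta_2)\,D$.*

*Proof.* We have $w(\chi)/2=M+w(X-p^*)$, where $M$ is the sum of the changes in $w(p)$ over the $T$ rounds. Each change has conditional mean zero and norm at most $\sum_i\tau_iD\le D$. Therefore $\|M\|\le TD$.

Moreover, Hoeffding's lemma, applied to one round at a time, gives $\mathbb E\,e^{tM_j}\le e^{t^2TD^2/2}$ for every real $t$ and every coordinate $j$. By Jensen's inequality, for $t>0$,
$$\mathbb E\|M\|\le\frac1t\ln\sum_{j=1}^d\mathbb E\bigl(e^{tM_j}+e^{-tM_j}\bigr)\le\frac{\ln 2d}t+\frac{tTD^2}2 .$$
The best choice of $t$ gives $\mathbb E\|M\|\le D\sqrt{2T\ln2d}$. The two bounds together give $\mathbb E\|M\|=O(\beta_2)D$.

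Finally, given $p^*$, the expectation of $|X_v-p^*_v|$ is $2p^*_v(1-p^*_v)\le\sqrt{p^*_v(1-p^*_v)}$. Since $\|w(v)\|\le D$, Lemma 4 yields $\mathbb E\|w(X-p^*)\|\le D/2$. □

It remains to bound the cut. The edges between different clusters may have a very large total capacity, so we charge each one only for its chance of being cut by $X$.

**Lemma 6.** *The expected cut of $\chi$ is $O(\log^2n)\,C$.*

*Proof.* An edge $uv$ is *released* when its ends first fall into different clusters. Its *price* is $c_{uv}\pi_{uv}$, where
$$\pi_{uv}=\min\{p_u+p_v,\ 2-p_u-p_v\}$$
is evaluated at that moment. If $X_u\ne X_v$, then one of the two values is 1 and the other is 0. By (2) and the union bound, the conditional probability that a released edge is cut is thus at most $\pi_{uv}$. An edge that is never released is cut with conditional probability $|p^*_u-p^*_v|$.

Put $Y=\operatorname{var}_{\mathcal P}(p)$. The expected cut is then at most the expected sum of all prices, plus the expected final value of $Y$.

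Initially $Y=0$. Refining $\mathcal P$ cannot increase $Y$. During a Moving Stage every cluster lies in one band, so $Y$ grows by at most $\sum_i\tau_i\cdot2C\le C$. Hence $Y\le TC$ at all times.

*Prices in a Cutting Stage.* Every $x\in(0,1)$ satisfies $x\le2^{h(x)}$ and $1-x\le2^{-h(x)}$. If $u,v\in B_i$, it follows that $\pi_{uv}\le4\cdot2^{-|i|}$. By Lemma 1(a), the prices in one Cutting Stage sum to at most
$$\sum_{i\in\mathbb Z}4\cdot2^{-|i|}\cdot16\alpha C=192\,\alpha C .$$

*Prices in a Banding Stage.* An edge $uv$ inside a cluster is released with probability $r=\min\{1,|h(p_u)-h(p_v)|\}$. We claim that
$$r\,\pi_{uv}\le18\,|p_u-p_v| .\tag{3}$$
Both sides are unchanged when $p$ is replaced by $1-p$. We may therefore assume that $p_u+p_v\le1$ and $p_u\ge p_v$. Then $\pi_{uv}\le2p_u$.

If $p_v\le p_u/2$, then $\pi_{uv}\le4(p_u-p_v)$, and (3) holds. Otherwise $p_u<2/3$. Every $x\in[p_v,p_u]$ then satisfies $x(1-x)\ge p_u/6$, so
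$$h'(x)=\frac1{x(1-x)\ln2}\le\frac9{p_u}.$$
Thus $r\le9(p_u-p_v)/p_u$, and (3) holds again.

By (3), the prices in one Banding Stage have conditional expected sum at most $18Y\le18TC$. Altogether, the expected cut is at most
$$T\,(192\,\alpha C+18\,TC)+TC=O(\log^2n)\,C .\qquad□$$

Proposition 1 follows from (2) and Lemmas 5 and 6.

### 3.3 A Lower Bound without the Hereditary Assumption

*Proof of Theorem 3.* We reduce from positive 2-in-4 satisfiability, which is NP-complete by Schaefer's theorem [20]. Its input is a list of 4-tuples over $m\ge2$ variables. The question is whether the variables can be given values $\pm1$ so that every tuple sums to zero.

Let $R=m^{\lceil1/\epsilon\rceil}$. The path consists of $m$ consecutive blocks, one for each variable. Each block consists of $R$ consecutive segments of $R$ vertices. Thus $n=mR^2$, which implies $m\le n^{\epsilon/2}$ and $R=\sqrt{n/m}\ge n^{1/2-\epsilon}$.

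There is one weight function $w_{S,r}$ for every tuple $S$ and every $r\in\{1,\dots,R\}$. On the $r$th segment of a block, it equals the number of occurrences in $S$ of that block's variable. It is zero on all other segments.

If the formula is satisfiable, give every block the value of its variable. This bisection has imbalance 0 and cut less than $m$.

Suppose that the formula is not satisfiable, and consider a bisection with cut less than $R$. For some $r$, no edge inside the $r$th segment of any block is cut. The signs of these segments form an assignment to the variables. Under this assignment, some tuple $S$ has a sum of absolute value at least 2. The imbalance in $w_{S,r}$ is then at least $2R$. □

## 4 Generalization to $k$ Parts

Splitting into $k$ parts requires unequal splits unless $k$ is a power of two. We obtain them from Theorem 2, which we prove first.

Every induced subgraph of a $(C,D)$-splittable instance is again $(C,D)$-splittable. Hence Proposition 1 applies, with the same bounds, to every $U\subseteq V$. For a single vertex, a uniform random sign suffices.

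*Proof of Theorem 2.* Let $b=\lceil\log_2n\rceil$ and choose $\theta$ uniformly in $[0,1)$. Replace every $p_v$ by $2^{-b}\lfloor2^bp_v+\theta\rfloor$. This preserves the expectation of each coordinate and never reverses the order of two coordinates, so it preserves the expectation of $\operatorname{var}(p)$. It changes $w(p)$ by at most $n2^{-b}D\le D$ in norm.

For $\ell=b,b-1,\dots,1$, do the following. At the start of step $\ell$, all coordinates are multiples of $2^{-\ell}$. Let $U$ be the set of vertices whose coordinate is an odd multiple. Sample a bisection $\chi$ of $U$ by Proposition 1, and add $2^{-\ell}\chi$ to $p$. The coordinates stay in $[0,1]$ and become multiples of $2^{-\ell+1}$. Their expectations do not change, since $\mathbb E\chi=0$.

Consider the effect of this step on $|p_u-p_v|$ for an edge $uv$.

- If neither end is in $U$, nothing changes.
- If exactly one end is in $U$, then $|p_u-p_v|\ge2^{-\ell}$ before the step. Adding $\pm2^{-\ell}$ with equal probability to one end leaves the expected value unchanged.
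- If both ends are in $U$, the value changes only if $\chi$ cuts the edge, and then by at most $2^{1-\ell}$.

So step $\ell$ increases the expectation of $\operatorname{var}(p)$ by at most $2^{1-\ell}\,O(\log^2n)\,C$. The change in $w(p)$ has expected norm at most $2^{-\ell}\,O(\beta_2)\,D$. After the last step the vector is integral, and we output it as $X$. Summing the two geometric series proves the theorem. □

*Proof of Theorem 1.* We maintain a partition of $V$ in which every set $A$ has a positive integer quota $k_A$, and the quotas sum to $k$. Initially the only set is $V$, with quota $k$. A set is *active* if its quota is at least 2. In each phase, every active set is split into two children with quotas $\lfloor k_A/2\rfloor$ and $\lceil k_A/2\rceil$. A set created in phase $r$ has quota between $\lfloor k/2^r\rfloor$ and $\lceil k/2^r\rceil$. After $R=\lceil\log_2k\rceil$ phases, there are $k$ sets of quota 1, and we output them.

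To carry out a phase, form one instance whose graph is the disjoint union of the graphs $G[A]$ over the active sets $A$. For every active $A$ and every $j$, it has a weight function that equals $w_j$ on $A$ and zero elsewhere. There are at most $\lfloor k/2\rfloor$ active sets, so there are at most $kd/2$ weight functions. This instance is $(C,D)$-splittable: given a subset $U$, apply Definition 4 to the sets $U\cap A$.

Apply Theorem 2 to this instance, with $p_v=\lfloor k_A/2\rfloor/k_A$ for $v\in A$. The vertices of $A$ with $X_v=1$ form its first child, and the others form its second child. Here $\operatorname{var}(p)=0$, so the phase cuts edges of expected capacity $O(\log^2n)\,C$. Over $R$ phases, the expected cut is $O(\log^2n\log k)\,C$.

Let $\Delta_r$ be the norm of the rounding error in phase $r$. Theorem 2 gives $\mathbb E\Delta_r=O(\beta_k)\,D$. Either child $A'$ of a set $A$ split in phase $r$ satisfies
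$$\Bigl\|\frac{w(A')}{k_{A'}}-\frac{w(A)}{k_A}\Bigr\|\le\frac{\Delta_r}{k_{A'}},
\qquad k_{A'}\ge\max\{1,\lfloor k/2^r\rfloor\}\ge\frac k{2^{r+1}} .$$
Summing these inequalities along the ancestors of a final part $P$ gives
$$\Bigl\|w(P)-\frac{w(V)}k\Bigr\|\le\sum_{r=1}^R\frac{2^{r+1}}k\,\Delta_r .$$
The right side is the same for all parts, and its coefficients sum to at most $2^{R+2}/k\le8$. Hence the expected imbalance is $O(\beta_k)\,D$. □
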